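# A Short Proof of the Energy Lower Bound for Distributed Quadratic Optimization with Linear Analog Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

A network of nodes minimizes a strongly convex quadratic by a gradient method. Each node owns one coordinate and reports it through linear analog messages, over links with uncorrelated zero-mean additive noise. The main theorem of Razavi's 2010 dissertation states that mean squared error $\epsilon$ then costs communication energy $\Omega(1/\epsilon)$. It requires that some node whose optimal coordinate is nonzero influence another node over a noisy link.

We give a short, self-contained proof. We replace the noise on one link by the signal that the link would carry in a noise-free run, and apply the Cauchy–Schwarz inequality. For convergent schemes the argument improves the original constants by a factor of at least two, and we show that the new constants are sharp. We also give a short proof of the dissertation's companion result: over Gaussian channels, digital messages minimize a smooth strongly convex function on the unit cube with energy $\mathcal O(\log^2 1/\epsilon)$.

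## 1 Introduction and Problem Statement

Battery-powered sensors often have to solve an optimization problem together, and radio transmission consumes much of their energy. The natural measure of an algorithm is then the energy it transmits before reaching a prescribed accuracy. Razavi [1] showed that, for a family of linear analog schemes, the product of this energy and the mean squared error stays bounded away from zero. This paper gives a simpler proof of that theorem.

### 1.1 Related work

Tsitsiklis and Luo [3] studied the number of bits needed for distributed convex optimization over noiseless links. The energy problem considered here is that of [1]. Razavi, Zhang and Luo also treat it in a journal article [2]. We did not have access to the text of [2], so our comparisons are with [1], whose proof is the only one known to us.

The proof of [1, Theorem 1] diagonalizes the Hessian, writes out the coefficient of every noise sample in the error, and characterizes the convergent schemes. It then uses the Cauchy–Schwarz inequality to pair these coefficients with the noise-free signals. Most of the work goes into estimating the resulting sum, and the argument draws on five appendices (A, B, C, F and G). We keep this pairing, which is due to [1] in the present setting and is the familiar matched-filter inequality. Our contribution is to recognize the paired sum as the output of another run of the same algorithm. Its limit can then be read off without computing any coefficient.

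Related limits on linear signaling go back to Elias [4] and Butman [5]; see Nam, Jang, Tripathi and Love [6] for recent work. Those results concern transmission of a source symbol through Gaussian networks or feedback systems. Jha, Mayekar and Tyagi [7] prove minimax lower bounds for optimization with analog gradient messages over a Gaussian channel. Saha, Rini, Rao and Goldsmith [8] prove convergence rates for differential messages with power control. The theorem proved here differs from these in that it holds for each fixed nondegenerate quadratic and uses only two moments of the noise.

The remaining tools are standard. Lemma 1 is the usual stability property of the gradient method, Section 2.4 uses a case of Chung's lemma [9], and Section 3 uses the union bound for orthogonal signals [10]. We prove all three. The one result we quote is a textbook fact on smooth convex functions [11], and it is used only in Section 3.

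### 1.2 Problem statement

Nodes $1,\dots,n$ minimize a continuously differentiable function $f:\mathbb R^n\to\mathbb R$ such that, for some $L>0$ and $M\ge1$,

$$
L\|x-x'\|^2\le\langle\nabla f(x)-\nabla f(x'),x-x'\rangle\le ML\|x-x'\|^2\qquad\text{for all }x,x'. \tag{1.1}
$$

Node $m$ controls $x_m$ and can evaluate $\partial_mf$. It keeps a copy $x^m_\ell$ of each other coordinate $x_\ell$. Its local vector is $x^m$, with $x^m_m=x_m$.

In round $t$, node $\ell$ broadcasts a signal $y_\ell(t)$ at energy cost $\mathbb E|y_\ell(t)|^2$, and node $m\ne\ell$ receives $y_\ell(t)+n_{\ell m}(t)$. The noise samples have mean zero and variance $\sigma_{\ell m}^2$, and they are uncorrelated across links and rounds. We may treat every ordered pair as a link, since a copy on which $\partial_mf$ does not depend has no effect and no cost.

Let $x^*$ be the minimizer and $x(t)$ the iterate. Define

$$
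D(t)=\mathbb E\|x(t)-x^*\|^2,\qquad E_\ell(t)=\sum_{1\le i<t}\mathbb E|y_\ell(i)|^2,\qquad E(t)=\sum_\ell E_\ell(t).
$$

We call $x(t)$ an $\epsilon$-minimizer if $D(t)\le\epsilon$. As in [1, Appendix B], $E(t)$ counts the signals sent before $x(t)$ is computed. Counting round $t$ as well changes none of the results.

### 1.3 Summary of main contributions

Our main contribution is the proof of Theorem 1, the $\Omega(1/\epsilon)$ bound for quadratics. It covers every scheme, step size exponent and initial point allowed in [1], and it implies the explicit bounds (2.13) and (2.14) given there for convergent schemes. Its nondegeneracy assumption is implicit in [1], and we show that it is necessary.

We also reprove the two results that accompany the lower bound. For nondegenerate quadratics, the design proposed in [1] attains the best asymptotic constant among convergent isotropic schemes, whereas [1] proves this up to a factor of 36. For functions satisfying (1.1), minimized over $[0,1]^n$ with Gaussian channels, the digital upper bound follows from a contraction estimate.

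### 1.4 Organization of the paper

Sections 2.1–2.3 contain the analog model and the whole proof of the lower bound. Section 2.4 proves sharpness. Section 3 treats digital messages, and Section 4 concludes.

## 2 Analog Framework

### 2.1 Introduction

As in [1, Chapter 2], the cost throughout this section is

$$
f(x)=\tfrac12x^TAx+b^Tx+c,
$$

where $A=(a_{m\ell})$ is symmetric and positive definite. Thus $x^*=-A^{-1}b$. Let $\lambda$ be the least eigenvalue of $A$, and let $u_1,\dots,u_n$ be the standard basis of $\mathbb R^n$.

#### 2.1.1 Linear analog communication scheme

A *scheme* consists of deterministic sequences $\gamma_\ell(t)\in[0,1]$ and $\psi_\ell(t)\neq0$. It is *isotropic* if they do not depend on $\ell$. Encoding and decoding are given by

$$
y_\ell(t)=\psi_\ell(t)\big[x_\ell(t)-\gamma_\ell(t)x_\ell(t-1)\big],\qquad
x^m_\ell(t)=\gamma_\ell(t)x^m_\ell(t-1)+\frac{y_\ell(t)+n_{\ell m}(t)}{\psi_\ell(t)}. \tag{2.1}
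$$

All nodes start from the same arbitrary point $x(0)$. The copy error $\delta_{\ell m}=x^m_\ell-x_\ell$ therefore satisfies

$$
\delta_{\ell m}(t)=\gamma_\ell(t)\,\delta_{\ell m}(t-1)+\frac{n_{\ell m}(t)}{\psi_\ell(t)},\qquad\delta_{\ell m}(0)=0. \tag{2.2}
$$

#### 2.1.2 Local computation scheme

Fix $0<\beta<1$. Node $m$ sets $x_m(t)=x_m(t-1)-t^{-\beta}\partial_mf(x^m(t-1))$. In vector form,

$$
x(t)=x(t-1)-t^{-\beta}\big[A(x(t-1)-x^*)+v(t-1)\big],\qquad
v(t)=\sum_{\ell\ne m}a_{m\ell}\,\delta_{\ell m}(t)\,u_m, \tag{2.3}
$$

where $\sum_{\ell\ne m}$ runs over all links.

### 2.2 A convergence lemma

We need one deterministic fact about the iteration.

**Lemma 1.** *If $v(t)\to v$ in (2.3), then $x(t)\to x^*-A^{-1}v$.*

**Proof:** Let $r(t)=\|x(t)-x^*+A^{-1}v\|$ and fix $\eta>0$. For all large $t$ we have $\|I-t^{-\beta}A\|=1-\lambda t^{-\beta}$ and $\|v(t-1)-v\|\le\lambda\eta$. The triangle inequality then gives

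$$
r(t)-\eta\le(1-\lambda t^{-\beta})\big(r(t-1)-\eta\big).
$$

Since $\sum_t t^{-\beta}=\infty$, iteration yields $\limsup r(t)\le\eta$. ∎

### 2.3 Analytical lower bound on communication energy

Define

$$
w_\ell=\Big(\sum_{m:\,m\ne\ell}\sigma_{\ell m}^2\,a_{m\ell}^2\,\|A^{-1}u_m\|^2\Big)^{1/2},\qquad
K=\Big(\sum_\ell w_\ell\,|x_\ell^*|\Big)^2 .
$$

Then $K>0$ exactly when $\sigma_{\ell m}a_{m\ell}x^*_\ell\ne0$ for some link. If every node influences another over a noisy link, this just says that $x^*\ne0$.

**Theorem 1.** *Let $f$ be a strongly convex quadratic with $K>0$. For every scheme and every initial point, the algorithm (2.1)–(2.3) satisfies*

$$
\liminf_{t\to\infty}D(t)E(t)>0 .
$$

*If $\liminf D(t)=0$, and in particular if the algorithm converges in mean square, the left-hand side is at least $K$. If the scheme is in addition isotropic, it is at least $\|w\|^2\|x^*\|^2$.*

**Proof:** *Step 1: linearity.* Let $\bar x(t)$ and $\bar y_\ell(t)$ be the iterates and signals of the noise-free run. By Lemma 1, $\bar x(t)\to x^*$. The recursions (2.2) and (2.3) are affine, so there are deterministic vectors $h_{\ell m}(t,i)$ such that

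$$
x(t)-\bar x(t)=\sum_{\ell\ne m}\ \sum_{i<t}h_{\ell m}(t,i)\,n_{\ell m}(i) \tag{2.4}
$$

for *all real values* of the $n_{\ell m}(i)$. The actual noise is centered and uncorrelated, so

$$
D(t)\ge\sum_\ell V_\ell(t),\qquad\text{where}\quad V_\ell(t)=\sum_{m:\,m\ne\ell}\sigma_{\ell m}^2\sum_{i<t}\|h_{\ell m}(t,i)\|^2. \tag{2.5}
$$

Put $s_\ell(1)=\psi_\ell(1)\bar x_\ell(1)$ and $s_\ell(i)=\bar y_\ell(i)$ for $i\ge2$. Since $\bar y_\ell(i)$ is the mean of $y_\ell(i)$,

$$
E(t)+E_0\ge\sum_\ell S_\ell(t),\qquad\text{where}\quad S_\ell(t)=\sum_{i<t}s_\ell(i)^2,\quad E_0=\sum_\ell s_\ell(1)^2. \tag{2.6}
$$

*Step 2: replay the signal as noise.* Fix a link $(\ell,m)$. Run the algorithm with $n_{\ell m}(i)=s_\ell(i)$ for all $i$, and with zero noise on the other links. The recursion (2.2) undoes the encoder in (2.1), so by induction

$$
\delta_{\ell m}(t)=\bar x_\ell(t)\qquad\text{for all }t\ge1 .
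$$

Hence $v(t)\to a_{m\ell}x_\ell^*u_m$, and Lemma 1 shows that $x(t)-\bar x(t)\to-a_{m\ell}x_\ell^*A^{-1}u_m$ in this run. By (2.4) and the Cauchy–Schwarz inequality,

$$
S_\ell(t)\sum_{i<t}\|h_{\ell m}(t,i)\|^2\ \ge\ \Big\|\sum_{i<t}h_{\ell m}(t,i)\,s_\ell(i)\Big\|^2\ \longrightarrow\ a_{m\ell}^2\,\|A^{-1}u_m\|^2\,|x_\ell^*|^2 .
$$

Multiplying by $\sigma_{\ell m}^2$ and summing over $m$ gives $\liminf V_\ell(t)S_\ell(t)\ge w_\ell^2|x_\ell^*|^2$. By (2.5), (2.6) and Cauchy–Schwarz again,

$$
\liminf_{t\to\infty} D(t)\big(E(t)+E_0\big)\ \ge\ \liminf_{t\to\infty}\Big(\sum_\ell\sqrt{V_\ell(t)S_\ell(t)}\Big)^2\ \ge\ K. \tag{2.7}
$$

In an isotropic scheme all links have the same decoder, so the signal $s_k$ of any node $k$ can be replayed on $(\ell,m)$, giving $\delta_{\ell m}(t)=\bar x_k(t)$. Then $\liminf V_\ell(t)S_k(t)\ge w_\ell^2|x_k^*|^2$. Summing over $\ell$ and $k$ gives (2.7) with $\|w\|^2\|x^*\|^2$ as the lower bound for its left-hand side.

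*Step 3: remove $E_0$.* Choose a link with $\sigma_{\ell m}a_{m\ell}\neq0$. The sample $n_{\ell m}(1)$ enters $y_m(2)$ with the nonzero coefficient $-2^{-\beta}a_{m\ell}\psi_m(2)/\psi_\ell(1)$, so $E(3)>0$. The ratio $E(t)/(E(t)+E_0)$ is thus positive and nondecreasing for $t\ge3$, and the first claim follows from (2.7). If $\liminf D(t)=0$, then (2.7) forces $E(t)\to\infty$. The ratio then tends to $1$, which gives the other two claims. ∎

In particular, there is a $C>0$ such that, for all large $t$, $D(t)\le\epsilon$ implies $E(t)\ge C/\epsilon$.

To compare constants, write $A=P\,\mathrm{diag}(\lambda_q)P^T$ with $P=(p_{mq})$ orthogonal, so that $\|A^{-1}u_m\|^2=\sum_qp_{mq}^2/\lambda_q^2$. The bounds (2.13) and (2.14) of [1], both derived for convergent schemes, are then $\frac12\sum_\ell w_\ell^2|x^*_\ell|^2$ and $\frac12\|w\|^2\|x^*\|^2$. Each is at most half of the corresponding bound in Theorem 1.

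The statement of [1, Theorem 1] does not list the assumption $K>0$. Its proof, however, concludes from the positivity of $\sum_\ell w_\ell^2|x^*_\ell|^2$, which is the same condition. Corollary 1(c) below shows that the assumption cannot be weakened.

### 2.4 Achieving the minimum energy bound

For gains $g_1,\dots,g_n>0$, consider the scheme

$$
\gamma_\ell(t)=\gamma(t)=(1-1/t)^\kappa,\qquad\psi_\ell(t)=g_\ell\,t^{(1+\kappa)/2},\qquad\kappa>1-\beta. \tag{2.8}
$$

With unit gains this is the design of [1, (2.15)], where it is assumed that $\kappa>2(1-\beta)$.

**Proposition 1.** *For every strongly convex quadratic and every initial point, the scheme (2.8) satisfies*

$$
t^{\kappa}D(t)\to\frac1\kappa\sum_\ell\frac{w_\ell^2}{g_\ell^2},\qquad t^{-\kappa}E_\ell(t)\to\kappa\,g_\ell^2\,|x_\ell^*|^2 .
$$

**Proof:** Let $q(t)=A^{-1}v(t)$. By (2.2), $t^\kappa\delta_{\ell m}(t)=g_\ell^{-1}\sum_{i\le t}i^{(\kappa-1)/2}n_{\ell m}(i)$. Since $\sum_{i\le t}i^{\kappa-1}\sim t^\kappa/\kappa$,

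$$
t^\kappa\,\mathbb E\|q(t)\|^2\to\frac1\kappa\sum_\ell\frac{w_\ell^2}{g_\ell^2}. \tag{2.9}
$$

We show that $z(t)=x(t)-x^*+q(t)$ is of smaller order. By (2.2), $q(t)=\gamma(t)q(t-1)+\xi(t)$, where $\xi(t)$ is linear in the noise of round $t$ and $\mathbb E\|\xi(t)\|^2=\mathcal O(t^{-\kappa-1})$. By (2.3), $x(t)-x(t-1)=-t^{-\beta}Az(t-1)$. Therefore

$$
z(t)=(I-t^{-\beta}A)z(t-1)-(1-\gamma(t))\,q(t-1)+\xi(t).
$$

The last term is orthogonal in mean square to the first two. To those two, apply $\|a+a'\|^2\le\|a\|^2/(1-\theta)+\|a'\|^2/\theta$ with $\theta=\lambda t^{-\beta}$. The second contributes $\mathcal O(t^{\beta-2-\kappa})$, and $\beta<1$. Hence, for some constant $C$ and all large $t$,

$$
\mathbb E\|z(t)\|^2\le(1-\lambda t^{-\beta})\,\mathbb E\|z(t-1)\|^2+Ct^{-\kappa-1}.
$$

Set $Z(t)=t^{\kappa+1-\beta}\,\mathbb E\|z(t)\|^2$. Since $(t/(t-1))^{\kappa+1-\beta}=1+o(t^{-\beta})$, for large $t$ we get

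$$
Z(t)\le\big(1-\tfrac\lambda2t^{-\beta}\big)Z(t-1)+Ct^{-\beta}\le\max\{Z(t-1),\,2C/\lambda\}.
$$

Thus $\mathbb E\|z(t)\|^2=\mathcal O(t^{\beta-1-\kappa})=o(t^{-\kappa})$. With (2.9), this proves the first limit.

It also gives $\mathbb E\|t\,(x(t)-x(t-1))\|^2=\mathcal O(t^{1-\beta-\kappa})\to0$. Hence, in mean square,

$$
\frac{t\,y_\ell(t)}{\psi_\ell(t)}=t\big(x_\ell(t)-x_\ell(t-1)\big)+t\big(1-\gamma(t)\big)x_\ell(t-1)\ \longrightarrow\ \kappa x_\ell^* .
$$

So $\mathbb E|y_\ell(t)|^2=g_\ell^2\,t^{\kappa-1}\big(\kappa^2|x_\ell^*|^2+o(1)\big)$, and summation proves the second limit. ∎

**Corollary 1.** *Fix a strongly convex quadratic and an initial point.*

*(a) With unit gains, the isotropic scheme (2.8) satisfies $D(t)E(t)\to\|w\|^2\|x^*\|^2$. It finds an $\epsilon$-minimizer with energy $\mathcal O(1/\epsilon)$.*

*(b) The infimum of $\lim D(t)E(t)$ over all gains, which may be tuned to the instance, is $K$.*

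*(c) If $K=0$, some scheme has $D(t)\to0$ and $D(t)E(t)\to0$.*

**Proof:** By Proposition 1,

$$
D(t)E(t)\to\Big(\sum_\ell w_\ell^2/g_\ell^2\Big)\Big(\sum_\ell g_\ell^2|x_\ell^*|^2\Big).
$$

Also $D(t)=\mathcal O(t^{-\kappa})$ and $E(t)=\mathcal O(t^\kappa)$, so (a) follows.

The limit is at least $K$ by Cauchy–Schwarz. For $g_\ell^2=(w_\ell+\eta)/(|x_\ell^*|+\eta)$ it is at most $\big(\sum_\ell(w_\ell+\eta)(|x^*_\ell|+\eta)\big)^2$. Letting $\eta\downarrow0$ gives (b).

For (c), start from (2.8) and change $\psi_\ell(t)$ to $2^{-t}$ at every node with $w_\ell=0$. The iterates are almost surely unchanged, so $D(t)=\mathcal O(t^{-\kappa})$, and these nodes spend finite total energy. Every other node has $x^*_\ell=0$ and spends $o(t^\kappa)$. ∎

## 3 Digital Framework

### 3.1 Introduction

Now $f$ is any function satisfying (1.1), and $x^*$ is its minimizer over $[0,1]^n$. We use the algorithm of [1, Chapter 3]. All variables and copies start at $0$.

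#### 3.1.1 Digital communication scheme

Fix $0<\alpha<1$ and integer resolutions $R(t)\ge0$. Node $\ell$ forms $d_\ell(t)=x_\ell(t)-\alpha x_\ell(t-1)\in[-1,1]$. It sends the sign of $d_\ell(t)$ and the integer $\lfloor2^{R(t)}|d_\ell(t)|\rfloor$, using $R(t)+2$ bits. Each bit is received incorrectly with probability at most $P_b(t)\in(0,1]$. Node $m$ multiplies the received signed integer by $2^{-R(t)}$ to obtain $\hat d_{\ell m}(t)\in[-2,2]$, and sets

$$
x^m_\ell(t)=\alpha\,x^m_\ell(t-1)+\hat d_{\ell m}(t). \tag{3.1}
$$

#### 3.1.2 Local computation scheme

Let $\Pi$ denote projection onto $[0,1]$, applied coordinatewise to vectors. Node $m$ sets

$$
x_m(t)=\Pi\Big(x_m(t-1)-\frac1{ML}\,\partial_mf\big(x^m(t-1)\big)\Big). \tag{3.2}
$$

We use the following fact [11, Theorems 2.1.3 and 2.1.5]. If $\varphi:\mathbb R^n\to\mathbb R$ is continuously differentiable and

$$
0\le\langle\nabla\varphi(x)-\nabla\varphi(x'),x-x'\rangle\le\Lambda\|x-x'\|^2\qquad\text{for all }x,x',
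$$

then $\nabla\varphi$ is $\Lambda$-Lipschitz. Taking $\varphi=f$ shows that $\nabla f$ is $ML$-Lipschitz. Taking $\varphi(x)=\frac12\|x\|^2-f(x)/(ML)$ shows that

$$
T(x)=\Pi\big(x-\nabla f(x)/(ML)\big)
$$

is $(1-1/M)$-Lipschitz. By optimality, $T(x^*)=x^*$.

### 3.2 Convergence condition and communication energy

The parameters of [1, Theorem 2] have $R(t)=2t\log_2(1/\alpha)+\mathcal O(1)$ and $P_b(t)$ proportional to $\alpha^{4t}$. The next statement includes that choice.

**Theorem 2.** *Let $f$ satisfy (1.1), and suppose that $R(t)$ and $\log(1/P_b(t))$ are both $\Theta(t)$. Then the algorithm (3.1)–(3.2) has $D(t)=\mathcal O(\theta^t)$ for some $\theta<1$. Over additive white Gaussian noise channels with orthogonal signaling, it finds an $\epsilon$-minimizer with energy $\mathcal O(\log^21/\epsilon)$.*

**Proof:** Call a nonnegative sequence *geometric* if it is $\mathcal O(\theta^t)$ for some $\theta<1$. If $0\le r(t)\le\rho\,r(t-1)+r'(t)$ with $0\le\rho<1$ and $r'$ geometric, then unrolling the recursion shows that $r$ is geometric. Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

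The error $|\hat d_{\ell m}(t)-d_\ell(t)|$ is at most $2^{-R(t)}$ if all bits are correct, and at most $3$ otherwise. Its second moment is thus at most $4^{-R(t)}+9(R(t)+2)P_b(t)$, which is geometric. By (3.1), the copy error $\delta_{\ell m}=x^m_\ell-x_\ell$ satisfies

$$
\delta_{\ell m}(t)=\alpha\,\delta_{\ell m}(t-1)+\hat d_{\ell m}(t)-d_\ell(t),
$$

so $\|\delta_{\ell m}(t)\|_{L^2}$ is geometric. Since $\nabla f$ is $ML$-Lipschitz, (3.2) gives $|x_m(t)-T_m(x(t-1))|\le\|x^m(t-1)-x(t-1)\|$. Consequently

$$
\sqrt{D(t)}\le\Big(1-\frac1M\Big)\sqrt{D(t-1)}+\sum_{\ell\ne m}\|\delta_{\ell m}(t-1)\|_{L^2}.
$$

So $D$ is geometric, and $\mathcal O(\log1/\epsilon)$ rounds suffice.

To send $B=R(t)+2$ bits, use one of $2^B$ orthogonal signals of energy $W$, and decode by the largest correlation. Let $\sigma^2>0$ bound the noise variance per dimension on every link. A given wrong signal can win only if a centered Gaussian of variance at most $2\sigma^2$ is at least $\sqrt W$. The probability of any error is therefore at most $2^Be^{-W/(4\sigma^2)}$. This equals $P_b(t)$ for $W=4\sigma^2\ln(2^B/P_b(t))=\mathcal O(t)$. Summing over $\mathcal O(\log1/\epsilon)$ rounds completes the proof. ∎

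## 4 Conclusion and Future Work

### 4.1 Conclusion

A linear decoder treats signal and noise alike. Since the signal of node $\ell$ is decoded to a sequence tending to $x^*_\ell$, noise of the same shape displaces the limit of the algorithm by a fixed vector. The Cauchy–Schwarz inequality turns this displacement into a lower bound on error times energy. For nondegenerate quadratics and convergent schemes of the form (2.1), the resulting constants are sharp.

### 4.2 Directions for future work

Like the proof in [1], ours treats quadratics, so for the class (1.1) it gives a worst-case bound. It would be interesting to know whether Theorem 1 holds for each twice continuously differentiable $f$ in that class, with $A=\nabla^2f(x^*)$. The exact identity (2.4) is then unavailable.
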